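# Instance-Optimal High-Probability Regret for Bandits under Action Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the action-erasure bandit model of Hanna, Karakas, Yang and Fragouli, each command is lost with probability $\epsilon$, in which case the agent repeats its previous arm and the learner is not told. Their algorithm has regret $O\big((\sum_i 1/\Delta_i+K/(1-\epsilon))\log T\big)$ with probability $1-1/T$. We determine how far this guarantee can be improved on each instance. Up to universal constants, the optimal coefficient of $\log T$ is $\sum_i1/\Delta_i+\Psi$, where $\Psi$ is an explicit measure of how tightly the *suboptimal* arms cluster. When they coincide, the term $K\log T/(1-\epsilon)$ is necessary, logarithm included. When they are spread out, changes in reward can serve as acknowledgments, and one algorithm exploits this optimally without knowing the means. We also find the optimal coefficient with erasure feedback, which is smaller by a factor of up to $\Theta(\min\{K,1/(1-\epsilon)\})$.

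## I. Introduction

A multi-armed bandit (MAB) learner often acts through a remote device, such as a drone or a micro-robot, whose effects it can measure but which does not reply. Hanna et al. [1] model the command link as an erasure channel, with an agent that holds the last arm it received. Let $p=1-\epsilon$ be the probability that a command arrives. With probability $1-1/T$, their Lingering Successive Arm Elimination algorithm (L-SAE) has regret

$$
O\Big(\Big(H+\frac Kp\Big)\log T\Big),\qquad H=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\tag{1}
$$

where $\Delta_i$ is the gap of arm $i$. They also give an instance with expected regret $\Omega(K/p)$.

This leaves three questions. (i) Is the logarithm multiplying $K/p$ necessary? (ii) What do erasures cost on a given instance? (iii) How much of that cost is due to the missing feedback?

One quantity answers all three. Let $m_u(\eta)$ be the number of arms whose mean differs from that of arm $u$ by more than $\eta$, and define

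$$
\Psi=\max_{u:\Delta_u>0}\ \max_{0\le\eta\le\Delta_u/2}\ \frac{K\,\Delta_u}{m_u(\eta)\,(p+\eta^2)}.\tag{2}
$$

It is large when all but a few arms lie in a narrow cluster far below the best arm. Our contributions are as follows.

- We give an algorithm whose regret, with probability $1-1/T$, is
$$O\Big((H+\Psi)\log T+\frac{K\Delta_{\max}\log\log T}{p}\Big).$$
This is never worse in order than (1) (Theorem 1).
- We prove that regret $\Omega(\Psi\log T)$ is unavoidable at this confidence, even for a learner that knows the means up to relabeling (Theorem 2). In particular, the term $K\log T/p$ in (1) is tight.
- We conclude that, instance by instance, the optimal coefficient of $\log T$ is $\Theta(H+\Psi)$ without feedback and $\Theta(H+\Delta_{\max}/p)$ with feedback (Theorem 3).

We assume a unique best arm. The upper bounds hold for all rewards in $[0,1]$. The lower bounds hold for $\epsilon\ge1/2$ and every Bernoulli instance with means in $[1/4,3/4]$. The remainder term is within $\log\log T$ of the worst-case lower bound of [1]; we do not claim that it is instance optimal.

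For example, let the best arm have mean $3/4$, and space the others evenly over $[1/2-w,1/2]$, with $0\le w\le1/8$. All gaps are of constant order, yet the optimal coefficient is

$$
\Theta\Big(\frac1p+\frac{K}{p+w^2}\Big).\tag{3}
$$

Thus making the bad arms worse lowers the coefficient from $K/p$ to $K+1/p$.

### A. Related Work

**MAB with Action Erasures.** The closest works are [1] and Karakas et al. [2]. The latter shows that erasure feedback does not improve worst-case expected regret beyond logarithmic factors. Our separation is compatible with this, since it concerns the coefficient of $\log T$ in a high-probability bound. The model is extended to several agents in [3] and to best-arm identification in [4]; see also [5], and [6] for general memoryless command channels. The no-feedback algorithms of [1], [3] secure delivery by repeating a command $\Theta(\log T/p)$ times. We know of no earlier bound for this model that depends on the distances between suboptimal arms.

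**Regret Tails and Computing with Noise.** High-probability lower bounds and regret tails without erasures are studied in [7], [8]. The term $H$ comes from the change-of-measure argument of Lai and Robbins [9]. Our final stage is batched elimination [10], used as in [1], [2]. Our search stage borrows the idea of backtracking after a wrong step from noisy binary search [11] and interactive coding [12].

### B. Paper Organization

Section II sets up the model, and Section III explains where $\Psi$ comes from. Section IV builds acknowledgments out of rewards. Section V gives the algorithm and its analysis, and Section VI proves the lower bounds.

## II. Problem Formulation

**Bandit Instance.** There are $K\ge2$ arms, with rewards in $[0,1]$ and means $\mu_1,\dots,\mu_K$. The largest mean $\mu^\star$ is attained once. We write $\Delta_i=\mu^\star-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. The horizon is $T\ge\max\{K,3\}$. Logarithms are natural, and $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ hide only universal constants.

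**Channel and Agent.** In round $t$ the learner requests an arm $a_t$. Independently of the past, the request arrives with probability $p=1-\epsilon>0$, and the agent plays $\tilde a_t=a_t$. Otherwise $\tilde a_t=\tilde a_{t-1}$. The initial arm $\tilde a_0$ is uniform. The learner knows $K,T,\epsilon$ and observes only a fresh reward from $\tilde a_t$. In the model *with feedback*, it also observes whether the request arrived.

**Performance Metric.** The regret and the *requested regret* are

$$R_T=\sum_{t=1}^T\Delta_{\tilde a_t},\qquad \bar R_T=\sum_{t=1}^T\Delta_{a_t}.$$

For a policy $\pi$ and Bernoulli means $\mu$, let $q_T(\pi,\mu)$ be the least $q$ such that $\mathbb P[R_T>q]\le1/T$ under every relabeling of the arms. This is the quantity bounded in (1). A policy, which may depend on $T$, is *consistent* if $q_T(\pi,\mu)=o(T)$ for every Bernoulli instance with a unique best arm.

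**Complexity Measures.** In (2) we always have $1\le m_u(\eta)\le K-1$. The maximum is attained because $m_u$ is a right-continuous step function. Directly from the definitions,

$$
\frac{\Delta_{\max}}p\le\Psi\le\frac{K\Delta_{\max}}p,\qquad \frac K{\Delta_{\max}}\le2H.\tag{4}
$$

**Lemma 1.** *For any arm $u$ and any $\eta\ge\sqrt p$ with $m=m_u(\eta)\ge1$,*

$$\frac{K(\Delta_u+\eta)}{m\eta^2}\le18(H+\Psi).$$

*Proof.* If $\eta\le\Delta_u/2$, the left side is at most $3\Psi$, since $2\eta^2\ge p+\eta^2$. Otherwise it is at most $3K/(m\eta)$, and we distinguish two cases.

If $m\ge K/4$, this is at most $12/\eta\le12\eta/p\le12\Psi$, because $m\ge1$ forces $\eta<\Delta_{\max}$.

If $m<K/4$, then $K>4$, and at least $K-m-1\ge K/2$ suboptimal arms have gap at most $\Delta_u+\eta<3\eta$. Hence $H\ge K/(6\eta)$, and $3K/(m\eta)\le18H$. ∎

## III. Motivation and Challenges

This section gives intuition only.

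**Identical Bad Arms.** If all suboptimal arms have the same distribution, an erased request for the best arm looks exactly like a delivered request for a bad one. The learner must request each arm about $\log T/p$ times before it can dismiss that arm with confidence $1-1/T$.

**Rewards as Acknowledgments.** Suppose two known arms differ by $\eta\gg\sqrt p$. Every arm $j$ differs from one of them by at least $\eta/2$. The learner can move the agent to that one, request $j$, and watch the reward level change. Noise imitates such a change for $n$ rounds with probability about $e^{-n\eta^2}$. Evidence of delivery therefore accumulates at rate $p+\eta^2$ per round. If only $m$ arms lie outside the cluster, a fraction $m/K$ of the effort is spent on them. They can then stay hidden for $K\log T/(m(p+\eta^2))$ rounds, which suggests (2).

**Finding a Separated Pair.** The learner must find such a pair over the same unreliable channel. We use a weakly separated pair to find a better separated one, and repeat. Verifying each pair by blind repetition would cost $\log T/p$ rounds at every scale, which is too much. We instead use pairs before they are verified and backtrack when they stop working.

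## IV. The Handshake Module

An *$n$-block of arm $a$* requests $a$ for $2n$ rounds and outputs the average $Y$ of the last $n$ rewards. Let $Z$ be the average of the means of the arms played in those last $n$ rounds.

The block is *late* if its first $n$ requests are all erased. It is *$\theta$-noisy* if $|Y-Z|>\theta$. We have $Z=\mu_a$ if the block is not late or if the agent already held $a$. Given any past,

$$
\mathbb P[\text{late}]\le e^{-pn},\qquad\mathbb P[\theta\text{-noisy}]\le2e^{-2n\theta^2}.\tag{5}
$$

The second bound is Hoeffding's inequality, conditioned on the erasures.

Arm 1 serves as a reference. Put $d_a=|\mu_a-\mu_1|$, and let $z$ be an estimate of $\mu_1$. An *attempt on $a$* is an $n$-block of arm 1 followed by an $n$-block of $a$, with outputs $Y_1,Y_2$. The attempt is a *sighting* if $|Y_1-z|\le2\theta$ and $|Y_2-z|>4\theta$.

The following module tries to deliver a target arm $j$ with the help of a *beacon* arm $v$.

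> **Algorithm 1: Handshake$(v,j;n,\theta)$**
> 1. Make an attempt on $j$. If it is a sighting, succeed.
> 2. Otherwise make an attempt on $v$. If it is not a sighting, fail.
> 3. Play an $n$-block of $v$ and then an $n$-block of $j$, with outputs $Y_3,Y_4$. Succeed if $|Y_3-Y_4|>2\theta$, and fail otherwise.

**Lemma 2.** *Suppose that $|z-\mu_1|\le\theta$ and that none of the blocks involved is $\theta$-noisy.*

*(a) After a sighting of $a$, the agent holds $a$, and $d_a>2\theta$.*

*(b) After a successful handshake, the agent holds $j$, whatever the beacon.*

*(c) If no block is late, and $d_j>6\theta$ or $d_v>10\theta$, then the handshake succeeds.*

*Proof.* (a) Let $s$ be the arm held after the first block. Either $s=1$, or $s$ was played throughout that block and $|\mu_s-Y_1|\le\theta$. In both cases $|\mu_s-z|\le3\theta$. The second block has $|Z-z|>3\theta$. This $Z$ is a convex combination of $\mu_s$ and $\mu_a$, and equals $\mu_s$ if nothing arrived. Hence $a$ arrived and $|\mu_a-z|>3\theta$.

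(b) For success in step 1, apply (a). In step 3 the agent starts at $v$, again by (a). If $j$ never arrived, both $Y_3$ and $Y_4$ would be within $\theta$ of $\mu_v$.

(c) Any attempt on an arm with $d_a>6\theta$ is a sighting. If $d_j\le6\theta$ and $d_v>10\theta$, then $|\mu_v-\mu_j|>4\theta$. So if step 1 does not succeed, step 3 is reached and succeeds. ∎

We will count failures with the next lemma. It uses Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $e^x$ with probability at most $e^{-x}$.

**Lemma 3.** *Let $(\mathcal F_k)$ be a filtration, let $E_k\in\mathcal F_k$, and let $\omega_k\in[0,1]$ and $s_k\ge0$ be $\mathcal F_{k-1}$-measurable. Suppose $\mathbb P[E_k\mid\mathcal F_{k-1}]\le\beta e^{-s_k}$. Then, with probability at least $1-e^{-x}$, for all $n$,*

$$\sum_{k\le n}\omega_ks_k\mathbf 1_{E_k}\le\beta\sum_{k\le n}\omega_k+x.$$

*Proof.* Convexity gives $e^{\omega s}-1\le\omega e^s$. Hence $\mathbb E[e^{\omega_ks_k\mathbf 1_{E_k}}\mid\mathcal F_{k-1}]\le1+\beta\omega_k\le e^{\beta\omega_k}$. Apply Ville's inequality. ∎

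One consequence is that it suffices to bound the requested regret.

**Lemma 4.** *For any policy, with probability at least $1-2e^{-x}$,*

$$R_T\le6\bar R_T+(4x+3)\Delta_{\max}/p.$$

*Proof.* Let $y_t=\Delta_{a_t}/\Delta_{\max}$ and $\tilde y_t=\Delta_{\tilde a_t}/\Delta_{\max}$, and let $\xi_t$ indicate arrival in round $t$. Summing $\tilde y_t-\tilde y_{t-1}=\xi_t(y_t-\tilde y_{t-1})$ gives $\sum\xi_t\tilde y_{t-1}\le\sum\xi_ty_t+1$.

Each of the following fails with probability at most $e^{-x}$:

$$\sum\xi_ty_t\le3p\sum y_t+x,\qquad \sum\xi_t\tilde y_{t-1}\ge\frac p2\sum\tilde y_{t-1}-x.$$

The first is Lemma 3. The second follows from Ville's inequality and $\mathbb E e^{-\xi_ty}\le e^{-py/2}$ for $y\in[0,1]$. Combine the three inequalities and use $\tilde y_T\le1$. ∎

## V. The Beacon SAE (B-SAE) Algorithm

Fix $\delta\le1/T$, put $L=\log(1/\delta)$, and let $\kappa$ be a sufficiently large universal constant. Define

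$$\ell=\lceil\kappa/p\rceil,\qquad J=\lceil\log_4(\kappa L)\rceil,\qquad\theta_h=2^h\sqrt p,\qquad N_h=4^{J-h}\quad(0\le h\le J).$$

Thus $\kappa\le\ell p\le2\kappa$ and $\kappa L\le4^J\le4\kappa L$.

At level $h$, the search cycles through the arms, looking for a beacon for level $h+1$. Each beacon has a credit and is dropped when that credit runs out. The position in the cycle is kept when beacons change. The beacon itself is also tested repeatedly, so that a very poor arm is not used for long at a low level.

> **Algorithm 2: Beacon SAE** (stopped after round $T$)
>
> **Stage 0.** Play an $\ell4^J$-block of arm 1, and call its output $z$.
>
> **Stage 1.** Set global counters $P_0=\dots=P_J=0$, and call Search$(0,1)$.
>
> *Search$(h,v)$.* Set a local credit $c=4^h$. While $c>0$:
> 1. Run Trial$(h,v,v)$ and ignore its result.
> 2. Run the *cycle trial* Trial$(h,v,j)$ with $j=1+(P_h\bmod K)$. On failure decrease $c$ by 1. On success increase both $c$ and $P_h$ by 1.
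> 3. If $P_h=KN_h$, end all of Stage 1 and set $h^\star=h$.
>
> *Trial$(h,v,j)$.*
> 1. If $h\ge1$, run Handshake$(v,j;\ell,\theta_h)$. If it fails, return failure.
> 2. Play an $\ell$-block of $j$, with output $Y$.
> 3. If $h<J$ and $|Y-z|>22\theta_h$, call Search$(h+1,j)$.
> 4. Return success.
>
> *Choice of beacon.* The level-$h$ *score* of an arm is its number of sightings at level $h$, minus $e^{-2\cdot4^h}$ times the number of attempts on it at level $h$. If $h^\star\ge1$, let $v^\star$ maximize the level-$h^\star$ score.
>
> **Stage 2.** Put $n_i=4^i\ell N_{h^\star}$ and $\gamma_i=2^{-i}\theta_{h^\star}$. All arms start active. For batches $i=0,1,\dots$:
> 1. For each active $j$: if $i<h^\star$, first repeat Handshake$(v^\star,j;n_0,\theta_{h^\star}/5)$ until it succeeds. Then play an $n_i$-block of $j$, with output $\hat\mu_j$.
> 2. Eliminate each $j$ with $\hat\mu_j<\max_{a\text{ active}}\hat\mu_a-2\gamma_i$.
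> 3. If one arm remains, request it in all later rounds.

**Theorem 1.** *For every instance with a unique best arm and every $\delta\le1/T$, with probability at least $1-\delta$, B-SAE has*

$$R_T=O\Big((H+\Psi)L+\frac{K\Delta_{\max}\log(2L)}p\Big).$$

*Proof.* Put $x=L+3$. Since $x+\log K\le5L\le5\cdot4^J/\kappa$ and $J\ge\log_4\kappa$, a large $\kappa$ ensures

$$
4(x+J)<4^J,\qquad x+\log(KJ)<4^J/2.\tag{6}
$$

We will discard fewer than twenty events, each of probability at most $e^{-x}\le\delta/20$.

By (5), we may assume $|z-\mu_1|\le\theta_0/5$, and we condition on such an outcome of Stage 0. That stage has requested regret $O(L\Delta_{\max}/p)=O(L\Psi)$. We analyze Stage 1 as if it ran to completion, since stopping early only lowers the requested regret.

**Step 1: Basic properties of the search.** Let $I_h$ and $B_h$ be the numbers of loop iterations and of calls to Search started at level $h$. The credit is positive at the start of each iteration, so

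$$
I_h\le2P_h+4^hB_h.\tag{7}
$$

We also have $I_0\le K4^J$, $P_h\le KN_h$ and $B_h\le2I_{h-1}$ for $h\ge1$. Since $2+8ye^y\le e^{4y}$ for $y\ge1$, induction gives

$$
I_h\le K4^Je^{4^h}.\tag{8}
$$

Trials at level 0 never fail. Hence Stage 1 always ends, and does so by setting $h^\star$.

A trial has at most seven blocks of its own, and they precede any recursive call it makes. We order trials by starting time. Let $\mathcal F_k$ contain everything, including erasures, up to the end of the $k$th trial's own blocks. The parameters of the next trial are $\mathcal F_k$-measurable.

A level-$h$ trial is *spoiled* if one of its own blocks is $\theta_h$-noisy, or if $h=0$ and its block is late. It is *regular* if it is unspoiled and none of its own blocks is late. Put $\beta=1/32$. By (5), given any past,

$$
\mathbb P[\text{spoiled}]\le15e^{-\kappa4^h}\le\beta e^{-4^h},\qquad\mathbb P[\text{not regular}]\le22e^{-\kappa}\le\beta/e.\tag{9}
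$$

By (8) and (9), some trial at level $J-1$ is spoiled with probability at most $30K4^Je^{-(\kappa-1)4^{J-1}}\le e^{-x}$. We discard this event.

A call Search$(h,v)$ is *sound* if $h\ge1$ and $d_v>10\theta_h$. A trial with target $j$ is *far* if $h<J$ and $d_j>24\theta_h$. By Lemma 2, an unspoiled trial that reaches its step 2 has $|Y-\mu_j|\le\theta_h$. Together with Lemma 2(c), this gives three facts.

- **(F1)** Any call made by an unspoiled trial is sound.
- **(F2)** An unspoiled far trial that reaches step 2 makes a call.
- **(F3)** A regular trial reaches step 2 if it is far or is run directly by a sound call.

**Step 2: Sound calls rarely return.** Give a call at level $h$ the weight $4^h$. Let $U$ be the total weight of the sound calls that return by running out of credit.

For each sound call, let $D$ be the number of failed handshakes minus the number of successful handshakes in its cycle trials so far. By (F3) and (9), each such trial multiplies $e^D$ by a factor of conditional mean at most $\beta+e^{-1}<1$.

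Consider the product of $(1+e^D)/2$ over all sound calls made so far. Each trial changes at most one factor, and a new factor starts at 1. The product is therefore a nonnegative supermartingale started at 1.

A returned call has $D=4^h\ge4$, so its factor is at least $e^{4^h/2}$. At most $J$ sound calls are open, and each has factor at least $1/2$. By Ville's inequality we may assume

$$
U\le2(x+J).\tag{10}
$$

In particular, there are at most $U+J$ sound calls. Since each level has at most one open call, their total weight is at most $3\cdot4^J$.

**Step 3: Far arms are rarely passed over.** Let $F$ be the number of far trials. Apply Lemma 3 with $s_k=1$ and with $\omega_k$ indicating a far trial. It shows that at most $\beta F+x$ far trials are not regular. Each regular one makes a sound call, by (F1)–(F3). Thus $F\le\beta F+x+U+J$, and

$$
F\le6(x+J).\tag{11}
$$

Let $V_h$ count the far trials at level $h$ that return success. Each of them is spoiled or has made a sound call that returned. Lemma 3, now with $s_k=4^h$, gives

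$$\sum_{h<J}4^hV_h\le\beta F+x+U\le4(x+J)<4^J.$$

Put $M_h=m_1(24\theta_h)$. Each complete cycle at level $h<J$ contributes at least $M_h$ to $V_h$. Therefore

$$
\sum_{h<J}4^hM_h\lfloor P_h/K\rfloor<4^J.\tag{12}
$$

At the final level, $P_{h^\star}/K=4^{J-h^\star}$. If $h^\star<J$, then (12) forces $M_{h^\star}=0$. Hence

$$
h^\star=J\quad\text{or}\quad\Delta_{\max}\le48\,\theta_{h^\star}.\tag{13}
$$

**Step 4: Requested regret of Stage 1.** Let $g_h=\min\{\Delta_1+24\theta_h,\Delta_{\max}\}$ for $h<J$, and let $g_J=\Delta_{\max}$.

Excluding recursive calls, an iteration lasts at most $28\ell$ rounds and requests only the arms $1,v,j$. Every requested arm has gap at most $g_h$ unless one of the iteration's trials is far. The requested regret is thus at most

$$
28\ell\,(\Gamma+F\Delta_{\max}),\qquad\text{where }\Gamma=\sum_hg_hI_h.\tag{14}
$$

By (7), $\Gamma\le2\sum_hg_hP_h+\sum_hg_h4^hB_h$. The initial call and the sound calls contribute $O(L\Delta_{\max})$ to the last sum.

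By (F1), every other call is made by a spoiled trial, at some level $h\le J-2$. It contributes $g_{h+1}4^{h+1}\le8g_h4^h$. Apply Lemma 3 with $\omega_k=g_h/\Delta_{\max}$ and $s_k=4^h$. There are at most $2I_h$ trials at level $h$, so these calls contribute at most

$$8(2\beta\Gamma+x\Delta_{\max})=\Gamma/2+8x\Delta_{\max}.$$

It follows that

$$
\Gamma\le4\sum_hg_hP_h+O(L\Delta_{\max}).\tag{15}
$$

We bound $\ell g_hP_h$ in three cases, using $\ell/4^h\le2\kappa/\theta_h^2$.

*Case $h=J$.* Here $P_J\le K$, so $\ell g_JP_J\le\ell K\Delta_{\max}$.

*Case $h<J$ and $M_h\ge1$.* We have

$$\ell g_hP_h\le\ell K\Delta_{\max}+4^hM_h\lfloor P_h/K\rfloor\cdot\frac{2\kappa Kg_h}{M_h\theta_h^2}.$$

The last fraction is $O(H+\Psi)$, by Lemma 1 with $u=1$ and $\eta=24\theta_h$. By (12), these levels contribute $O(J\ell K\Delta_{\max}+L(H+\Psi))$ in total.

*Case $h<J$ and $M_h=0$.* Here $\theta_h\ge\Delta_{\max}/48$, and $P_h\le KN_h$ gives $\ell g_hP_h=O(KL\Delta_{\max}/\theta_h^2)$. These terms decrease geometrically and sum to $O(KL/\Delta_{\max})=O(LH)$.

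Combining the cases with (4), (11), (14) and (15), Stage 1 has requested regret

$$
O\big(L(H+\Psi)+KJ\Delta_{\max}/p\big).\tag{16}
$$

**Step 5: The chosen beacon works.** Fix $h\ge1$ and an arm $a$ with $d_a\le2\theta_h$. By Lemma 2(a), a level-$h$ attempt on $a$ is a sighting with conditional probability at most $4e^{-2\kappa4^h}\le e^{-2\cdot4^h}e^{-4^h}$.

Apply Lemma 3 to these attempts with $\omega_k=1$, $s_k=4^h$, and $e^{-2\cdot4^h}$ in place of $\beta$. Take a union bound over the at most $KJ$ pairs $(a,h)$. By (6), every such score is at most $(x+\log(KJ))/4^h<N_h/2$.

Now let $h=h^\star\ge1$. Each successful handshake contains a sighting, so level $h$ has at least $KN_h$ sightings. It has at most $4I_h$ attempts. By (8), its scores sum to at least

$$KN_h\big(1-4\cdot4^he^{-4^h}\big)\ge KN_h/2.$$

The largest score is therefore at least $N_h/2$, and so

$$
d_{v^\star}>2\theta_{h^\star}=10\,(\theta_{h^\star}/5).\tag{17}
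$$

**Step 6: Requested regret of Stage 2.** We have $n_i\gamma_i^2=\ell p4^J\ge\kappa^2L$, and $pn_i\ge\kappa^2L$ for $i\ge h^\star$. At most $T$ blocks start by round $T$. By (5) and a union bound, we may assume that among them:

- no handshake block is $(\theta_{h^\star}/5)$-noisy;
- no measuring block of batch $i$ is $\gamma_i$-noisy;
- no measuring block with $i\ge h^\star$ is late.

Together with Lemma 2(b), this gives $|\hat\mu_j-\mu_j|\le\gamma_i$ in every batch $i$. The best arm is never eliminated, and an arm active in batch $i\ge1$ has $\Delta_j\le4\gamma_{i-1}=8\gamma_i$. For a suboptimal arm this means $n_i=O(L/\Delta_j^2)$. Since $n_i$ grows geometrically, the measuring blocks with $i\ge1$ cost $O(LH)$.

Let $W$ be the number of (arm, batch) pairs for which handshakes are started. We claim that

$$
(K+W)\,n_0\Delta_{\max}=O(LH+KJ\Delta_{\max}/p).\tag{18}
$$

If $h^\star=J$, this holds because $n_0=\ell$ and $W\le KJ$.

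Otherwise (13) gives $n_0\Delta_{\max}=O(L/\theta_{h^\star})$. If a suboptimal arm $j$ is active in batch $i$, then

$$i+1\le2^i\le\max\{1,8\theta_{h^\star}/\Delta_j\}\le48\theta_{h^\star}/\Delta_j.$$

The best arm is active in no more batches than the last surviving suboptimal arm. Hence $K+W=O(\theta_{h^\star}H)$, which proves (18). In particular, (18) covers the measuring blocks of batch 0.

It remains to count handshakes. Suppose $N$ are started and $N'$ of them contain a late block. By (17) and Lemma 2(c), only the latter can fail, so $N\le W+N'$.

Put $s=pn_0/2\ge\kappa/2$. A handshake contains a late block with probability at most $6e^{-2s}\le e^{-s}/2$. Lemma 3 gives $N'\le N/2+x/s$, and so $N\le2W+2x/s$. The handshakes thus occupy at most

$$12n_0N\le24Wn_0+48x/p$$

rounds. By (18), Stage 2 has requested regret

$$
O\big(LH+(L+KJ)\Delta_{\max}/p\big).\tag{19}
$$

Add the three stages, note that $J=O(\log(2L))$, and apply Lemma 4 and (4). ∎

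With feedback the search is unnecessary, and what remains is a variant of the Stop-on-Success algorithm of [2].

**Corollary 1.** *With erasure feedback, there is a policy that, with probability at least $1-\delta$, has*

$$R_T=O\Big(\Big(H+\frac{\Delta_{\max}}p\Big)L+\frac{K\Delta_{\max}\log(2L)}p\Big).$$

*Proof.* Run only Stage 2, with $h^\star=J$. Replace each handshake by $\ell$ requests for $j$, and declare success if one arrives. Success implies that the agent holds $j$, and failure has probability at most $e^{-pn_0}$. Step 6 then gives (19), and Lemma 4 finishes the proof. ∎

## VI. Lower Bound

We now show that the arms outside a cluster can stay hidden for as long as Section III suggests. The policy may be designed for the given multiset of means. Such a policy could notice that a hidden arm seems to duplicate another arm. The proof prevents this by also permuting a few means inside the cluster.

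Write $\mathrm{kl}(a,b)$ for the Bernoulli relative entropy, and recall that $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

**Theorem 2.** *Let $\epsilon\ge1/2$, and consider Bernoulli arms with means in $[1/4,3/4]$. Let $\Delta_u>0$, $0\le\eta\le\Delta_u/2$ and $m=m_u(\eta)$. For every policy without feedback and every integer $0\le n\le T$, there is a relabeling of the arms under which*

$$\mathbb P\Big[R_T\ge\frac{n\Delta_u}2\Big]\ge\frac{K-m}{2K}\exp\Big(-\frac{400\,n\,m\,(p+\eta^2)}K\Big).$$

*Proof.* Call a mean *inside* if it lies in $[\mu_u-\eta,\mu_u+\eta]$. There are $K-m$ arms with inside means, and each has gap at least $\Delta_u/2$. Let $E$ be the event that only such arms are played in the first $n$ rounds. It suffices to bound $\mathbb P[E]$ from below.

If $m>K/3$, consider the event that the initial arm is inside and the first $n$ requests are erased. Since $\log(1/\epsilon)\le2p$, it has probability at least $\frac{K-m}Ke^{-2pn}$, which is enough. From now on let $m\le K/3$.

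**Step 1: A random relabeling.** Let $k\ge1$ be the largest integer with $2^km\le K-m$. Then

$$
2^{-k}<3m/K.\tag{20}
$$

Choose a set $G_0$ of $2^km$ inside arms. Given $G_i$, sort it by mean and split it into two equal halves. Let $G_{i+1}$ be a half whose means have the smaller range. For $0\le i\le k$, the set $G_i$ has $2^{k-i}m$ arms, and its range is at most $2^{1-i}\eta$.

Put $A_i=G_i\setminus G_{i+1}$ for $i<k$, and let $A_k$ be the set of the $m$ outside arms. Draw a uniform $m$-element subset $S_i$ of each $A_i$; in particular $S_k=A_k$. Define a relabeling $\mu'$ of $\mu$ by moving the means along the cycle

$$S_0\to S_1\to\dots\to S_k\to S_0,$$

matching arms in order of index. Under $\mu'$, the outside means sit exactly on $S_0$.

Define also a nonrandom vector $\lambda$. For $j\notin A_k$ let $\lambda_j=\mu_j$. For $j\in A_k$ let $\lambda_j$ be the mean of a fixed arm of $G_k$. All entries of $\lambda$ are inside. We claim that, for every fixed arm $j$,

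$$
\Pr[j\in S_0]\le2^{1-k},\qquad\mathbb E\big[(\lambda_j-\mu_j')^2\,\mathbf 1\{j\notin S_0\}\big]\le2^{4-k}\eta^2.\tag{21}
$$

The first bound holds because $|A_0|=2^{k-1}m$. In the second, the integrand vanishes unless $j\in S_i$ for some $i\ge1$. For $j\in A_i$, this happens with probability at most $2^{i+1-k}$. Both $\lambda_j$ and $\mu'_j$ are then original means of arms in $G_{i-1}$, so they differ by at most $2^{2-i}\eta$. The expectation is at most $2^{5-i-k}\eta^2\le2^{4-k}\eta^2$.

**Step 2: A change of measure.** Fix the sets $S_i$. We realize the first $n$ rounds on $\mu'$ using two independent Bernoulli$(p)$ coins $\xi_t,\zeta_t$ per round. A request $a_t\notin S_0$ arrives if and only if $\xi_t=1$. A request $a_t\in S_0$ arrives if and only if $\zeta_t=1$.

Introduce a fictitious agent with $b_0=\tilde a_0$, which sets $b_t=a_t$ if $\xi_t=1$ and $b_t=b_{t-1}$ otherwise. Let $\mathbb P$ be the joint law of all these variables. Define $\mathbb Q$ by keeping the policy and making three changes:

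1. The initial arm is uniform on $[K]\setminus A_0$.
2. Whenever $a_t\in S_0$, the coin $\zeta_t$ is set to 0.
3. The reward in round $t$ is Bernoulli$(\lambda_{b_t})$.

Under $\mathbb Q$ the real agent never holds an arm of $S_0$, so $\mathbb Q[E]=1$.

Also, under $\mathbb Q$, $b_t\notin S_0$ implies $\tilde a_t=b_t$. Indeed, both agents accepted the request in the last round with $\xi=1$, and neither has moved since. If there is no such round, both hold the initial arm.

When $b_t\in S_0$, the means $\lambda_{b_t}$ and $\mu'_{\tilde a_t}$ are both inside, so they differ by at most $2\eta$. Finally, $|A_0|\le K/2$. The chain rule for relative entropy therefore gives

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log2+\sum_{t=1}^n\mathbb E_{\mathbb Q}\Big[2p\,\mathbf 1\{a_t\in S_0\}+\frac{16}3\Big(4\eta^2\,\mathbf 1\{b_t\in S_0\}+(\lambda_{b_t}-\mu'_{b_t})^2\,\mathbf 1\{b_t\notin S_0\}\Big)\Big].
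$$

**Step 3: Averaging.** Under $\mathbb Q$, the learner interacts with the fictitious agent on the fixed instance $\lambda$. The law of $(a_t,b_t)_{t\le n}$ thus does not depend on the sets $S_i$. Averaging over these sets and using (20) and (21), we find a choice for which

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\log2+n2^{-k}(4p+128\eta^2)\le\log2+\frac{384\,n\,m\,(p+\eta^2)}K.$$

Since $\mathbb Q[E]=1$, data processing gives $\mathbb P[E]\ge e^{-\mathrm{KL}(\mathbb Q\|\mathbb P)}$, which proves the theorem. ∎

The simplest case shows that the erasure term of L-SAE is tight at finite horizons.

**Corollary 2.** *Let $\epsilon\ge1/2$ and $T>16$. Let $\mu$ have one mean equal to $3/4$ and all others equal to $1/2$. Every policy without feedback has*

$$q_T(\pi,\mu)\ge\frac18\min\Big\{T,\Big\lfloor\frac{K\log T}{800\,p}\Big\rfloor\Big\}.$$

*Proof.* Apply Theorem 2 with $\eta=0$, $m=1$, and $n$ equal to the displayed minimum. The probability it gives is at least $T^{-1/2}/4>1/T$. ∎

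Combining the bounds gives the full characterization.

**Theorem 3.** *Let $\epsilon\ge1/2$, and let $\mu\in[1/4,3/4]^K$ be a Bernoulli instance with a unique best arm. Then*

$$
\inf_{\pi\text{ consistent}}\ \liminf_{T\to\infty}\frac{q_T(\pi,\mu)}{\log T}=
\begin{cases}
\Theta(H+\Psi)&\text{without feedback},\\[2pt]
\Theta(H+\Delta_{\max}/p)&\text{with feedback}.
\end{cases}
$$

*In each model, a single policy attains the upper bound on all instances, with $\limsup$ in place of $\liminf$.*

*Proof.* The upper bounds are Theorem 1 and Corollary 1 with $\delta=1/T$. For the lower bounds it suffices to obtain each summand separately. Let $T$ be large.

*The term $\Psi$, without feedback.* Choose $(u,\eta)$ attaining (2), and apply Theorem 2 with

$$n=\Big\lfloor\frac{K\log T}{800\,m_u(\eta)(p+\eta^2)}\Big\rfloor.$$

The resulting probability is at least $T^{-1/2}/(2K)>1/T$. Hence the limit inferior is at least $\Psi/1600$.

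*The term $\Delta_{\max}/p$, in either model.* With probability at least $T^{-1/2}/K>1/T$, the agent starts at a worst arm and the first $\lfloor\log T/(4p)\rfloor$ requests are erased. Hence the limit inferior is at least $\Delta_{\max}/(4p)$.

*The term $H$, in either model.* The learner, channel and agent together form an ordinary randomized bandit policy, so the classical argument applies. Fix a suboptimal arm $j$, and let $T_j$ be the number of times it is played. Obtain $\mu''$ by raising its mean to $\mu^\star+\Delta_j/4\le7/8$. Then $\mathrm{kl}(\mu_j,\mu''_j)\le15\Delta_j^2$.

By consistency, $\mathbb P_\mu[T_j>T/2]$ and $\mathbb P_{\mu''}[T_j\le T/2]$ are both at most $1/T$. The Bretagnolle–Huber inequality [13, Thm. 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for all probability measures $P,Q$ and events $E$. With the chain rule, it gives

$$\frac2T\ge\frac12\exp\big(-15\Delta_j^2\,\mathbb E_\mu T_j\big).$$

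Summing $\Delta_j\mathbb E_\mu T_j$ over $j$, and using $R_T\le T$, we obtain

$$q_T(\pi,\mu)+1\ge\mathbb E_\mu R_T\ge\frac{H\log(T/4)}{15}.\qquad∎$$

**Observation.** We can now verify (3) for $K\ge3$. In that example $H=\Theta(K)$. If $\eta<w/4$, an interval of length $2\eta$ contains at most $K/2$ of the evenly spaced means, so the ratio in (2) is $O(1/p)$. If $\eta\ge w/4$, the ratio is $O(K/(p+w^2))$. The choices $\eta=0$ and $\eta=w$ give the matching lower bounds.

By (4), $\Psi\le K\Delta_{\max}/p\le2H/p$. Feedback therefore reduces the optimal coefficient by a factor of $O(\min\{K,1/p\})$ on every instance covered by Theorem 3. The example with $w=0$ attains this factor, while with $w=1/8$ feedback gains only a constant factor.
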